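\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\col}[2]{\begin{pmatrix} #1 \\ #2 \end{pmatrix}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof that the g-formula is asymptotically unbiased for linear continuous-time processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The g-formula is designed for treatments given at discrete times, but it is often applied to samples of processes that evolve continuously. Sun and Crawford computed the resulting identification bias for linear stochastic differential equations and showed that it vanishes as an equidistant grid is refined. We give a simpler proof. The key observation is that the g-formula is exactly the counterfactual mean of a different treatment plan, one that is reset to the intended value at each measurement time and drifts in between. On a dense grid this plan has little time to drift, so the bias is small. The proof needs no eigenvalues, no case distinctions, and no interchange of limits. With no extra work, it covers unequally spaced grids and gives an explicit bound on the bias.
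\end{abstract}

\section{Introduction}

When a time-varying treatment both affects and responds to an outcome, the g-formula \citep{robins1986,gill2001} is a standard way to identify counterfactual means. Its usual justification is formulated in discrete time. If the data are snapshots of a continuous-time data-generating process (DGP), sequential exchangeability can fail for the recorded variables \citep{zhang2011}, and the g-formula may miss its target however many subjects are observed.

\citet{sun2023} call this discrepancy the ``identification bias''. For a bivariate linear DGP, they find the bias on an equidistant grid in closed form (their Theorem~1), show that it is zero when treatment has no effect (Corollary~1), and prove their main result, that it tends to zero as the grid is refined (Theorem~2). Their proof, the only one we know of, takes limits in the closed form. It expresses a matrix exponential through the Cayley--Hamilton theorem, with separate formulas for distinct and repeated eigenvalues. It then applies L'H\^opital's rule to the powers of one entry, and finally passes to the limit in Riemann sums whose integrand changes with the grid.

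Several other works relate interventions in discrete and continuous time. \citet{sokol2014} show that intervening in the Euler scheme of a stochastic differential equation recovers the postintervention equation in the limit. That result concerns the Euler transitions, whereas the g-formula uses the exact transitions of the sampled process. \citet{ryan2022} study linear continuous-time models under ``pulse'' interventions, which set a variable at one instant, and ``press'' interventions, which hold it over an interval. The resets used below are pulses in their sense, and we do not claim as new the idea that frequent pulses imitate a press. Likewise, interpolating a recursion so that it solves a slightly perturbed differential equation is a classical device of numerical analysis \citep[Chap.~I]{hairer1993}.

In this paper, we use these two ideas to prove all three results of \citet{sun2023} directly from the model. We first show that discretization changes the treatment plan and nothing else. We then bound the change in the plan. The only tools are an integrating factor, the inequality $\|e^{A}\|\le e^{\|A\|}$, and the definition of Riemann integrability.

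\section{Review of the discrete-time g-formula}

Let $Y(t)$ and $W(t)$, $0\le t\le T$, be real-valued outcome and treatment processes. They are recorded on a deterministic grid $\Delta^J=\{0=t_0<\dots<t_J=T\}$ with mesh $|\Delta^J|=\max_k(t_{k+1}-t_k)$. Write $Y_k=Y(t_k)$ and $W_k=W(t_k)$, and let a bar denote history, as in $\overline{Y}_k=(Y_0,\dots,Y_k)$. For a treatment plan $w^*:[0,T]\to\R$ with grid values $w^*_k=w^*(t_k)$, the g-formula estimand is
\begin{equation}
\theta^g_J=\int_{y_0}\!\cdots\int_{y_J} y_J\prod_{k=0}^{J}
\Pr\bigl(Y_k\in\mathrm{d}y_k \mid \overline{Y}_{k-1}=\overline{y}_{k-1},\ \overline{W}_{k-1}=\overline{w}^*_{k-1}\bigr).
\label{eq:g}
\end{equation}
The factor with $k=0$ is the law of $Y_0$, and the integral over $y_J$ is the usual outcome regression. Equivalently, $\theta^g_J=\E[\widetilde Y_J]$, where $\widetilde Y_0,\dots,\widetilde Y_J$ are drawn successively from the conditional laws in Equation~\eqref{eq:g}.

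\section{Identification for continuous-time linear DGPs}

This section describes the model, constructs the plan that the g-formula evaluates, and states the results. Appendix~A contains the proofs.

\subsection{Linear DGPs}

The model is that of \citet{sun2023}:
\begin{equation}
\mathrm{d}\col{Y(t)}{W(t)}=-\bbeta\col{Y(t)}{W(t)}\dd t+\bsigma\dd\boldsymbol{B}(t).
\label{eq:dgp}
\end{equation}
The real $2\times2$ matrices $\bbeta=(\beta_{ij})$ and $\bsigma=(\sigma_{ij})$ are arbitrary, $\boldsymbol{B}=(B^1,B^2)^\intercal$ is a standard Brownian motion independent of $(Y_0,W_0)$, and $Y_0$ has a finite mean. The integrating factor $e^{\bbeta t}$ gives
\begin{equation}
\col{Y_{k+1}}{W_{k+1}}=e^{-\bbeta(t_{k+1}-t_k)}\col{Y_k}{W_k}
+\int_{t_k}^{t_{k+1}}e^{-\bbeta(t_{k+1}-s)}\bsigma\dd\boldsymbol{B}(s),
\label{eq:transition}
\end{equation}
where the last term is a centered Gaussian vector independent of the history up to $t_k$. The conditioning events in \eqref{eq:g} typically have probability zero, so versions of the conditional laws must be fixed. Like Sun and Crawford, we use the Markov transitions given by \eqref{eq:transition}.

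For a bounded Borel plan $w$, the potential outcome process solves the first row of \eqref{eq:dgp} with $w$ in place of $W$:
\[
\mathrm{d}Y^w(t)=-\{\beta_{11}Y^w(t)+\beta_{12}w(t)\}\dd t+\sigma_{11}\dd B^1(t)+\sigma_{12}\dd B^2(t),
\qquad Y^w(0)=Y_0.
\]
Multiplying by $e^{\beta_{11}t}$, integrating, and taking expectations yields the counterfactual mean
\begin{equation}
\eta(w)\equiv\E[Y^w(T)]=e^{-\beta_{11}T}\E[Y_0]-\beta_{12}\int_0^T e^{\beta_{11}(s-T)}w(s)\dd s.
\label{eq:eta}
\end{equation}
The identification bias is $\delta_J\equiv\theta^g_J-\eta(w^*)$. We keep Sun and Crawford's condition on the plan.

\begin{assum}
\label{assum:plan}
The plan $w^*$ is a bounded Borel function whose Riemann integral over $[0,T]$ exists.
\end{assum}

The supremum of the differences between two Riemann sums of $w^*$ on $\Delta^J$ is
\[
D_J\equiv\sum_{k=0}^{J-1}(t_{k+1}-t_k)\sup_{s,t\in[t_k,t_{k+1}]}|w^*(s)-w^*(t)|.
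\]
By the definition of the Riemann integral, $D_J\to0$ whenever $|\Delta^J|\to0$.

\subsection{The reset plan}

Run the system \eqref{eq:dgp} without noise, and at each grid time reset the treatment to its planned value while leaving the outcome alone. That is, set $y(0)=\E[Y_0]$ and $u(0)=w^*_0$, and define successively for $k=0,\dots,J-1$
\begin{equation}
\col{y(t)}{u(t)}=e^{-\bbeta(t-t_k)}\col{y(t_k)}{w^*_k},\qquad t_k<t\le t_{k+1}.
\label{eq:reset}
\end{equation}
By construction, $y$ is continuous on $[0,T]$, the right limit of $u$ at $t_k$ is $w_k^*$, and between grid times
\begin{equation}
y'=-\beta_{11}y-\beta_{12}u,\qquad u'=-\beta_{21}y-\beta_{22}u.
\label{eq:ode}
\end{equation}
The function $u$ is deterministic, bounded, and piecewise continuous, so it is itself a treatment plan. We call it the ``reset plan''.

\subsection{Identification bias}

The first equation in \eqref{eq:ode} is the equation for the mean outcome under the plan $u$. This leads to an exact description of the bias.

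\begin{thm}
\label{thm:bias}
Under Assumption~\ref{assum:plan}, $\theta^g_J=\eta(u)$ on every grid. Hence
\begin{equation}
\delta_J=-\beta_{12}\int_0^T e^{\beta_{11}(s-T)}\{u(s)-w^*(s)\}\dd s.
\label{eq:bias}
\end{equation}
On the equidistant grid $t_k=kT/J$, with $(\gamma_{ij})=e^{-\bbeta T/J}$, the bias also has the closed form
\begin{equation}
\delta_J=\bigl(\gamma_{11}^J-e^{-\beta_{11}T}\bigr)\E[Y_0]
+\gamma_{12}\sum_{k=0}^{J-1}w^*_k\gamma_{11}^{J-k-1}
+\beta_{12}\int_0^T e^{\beta_{11}(s-T)}w^*(s)\dd s.
\label{eq:closed}
\end{equation}
\end{thm}

Equation~\eqref{eq:closed} is Theorem~1 of \citet{sun2023}. We include it for completeness and make no further use of it. Their Corollary~1 can be read off from the factor $\beta_{12}$ in \eqref{eq:bias}.

\begin{cor}
\label{cor:null}
If $\beta_{12}=0$, the identification bias is zero on every grid.
\end{cor}

The second equation in \eqref{eq:ode} limits how fast $u$ can move away from the value to which it was last reset. Let $\|\cdot\|$ denote the maximum norm on $\R^2$ and the matrix norm it induces, and put
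\[
L=\|\bbeta\|=\max_i\bigl(|\beta_{i1}|+|\beta_{i2}|\bigr),\qquad
M=\max\Bigl\{|\E[Y_0]|,\ \sup_t|w^*(t)|\Bigr\}.
\]

\begin{thm}
\label{thm:limit}
Under Assumption~\ref{assum:plan}, on every grid,
\begin{equation}
|\delta_J|\le|\beta_{12}|\,e^{|\beta_{11}|T}\bigl(TLMe^{LT}|\Delta^J|+D_J\bigr).
\label{eq:bound}
\end{equation}
In particular, $\theta^g_J\to\eta(w^*)$ along any sequence of grids with $|\Delta^J|\to0$.
\end{thm}

Taking $t_k=kT/J$ gives Theorem~2 of \citet{sun2023} under its original hypotheses.

\begin{remark}{(Rate of convergence.)}
If $w^*$ has finite total variation $V$, then $D_J\le V|\Delta^J|$, so the bias on equidistant grids is $O(1/J)$. This order cannot be improved in general. For $\beta_{11}=\beta_{21}=\beta_{22}=0$ and $w^*(t)=t$, the reset plan equals $t_k$ on $(t_k,t_{k+1}]$, and \eqref{eq:bias} gives $\delta_J=\beta_{12}T^2/(2J)$.
\end{remark}

\begin{remark}{(Covariates and multiple treatments.)}
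The argument does not depend on the dimension. Let $Y$ be a vector containing the outcome and the measured covariates, let $W$ be a vector of treatments, and read the $\beta_{ij}$ as blocks of $\bbeta$. Then Equation~\eqref{eq:bias}, Corollary~\ref{cor:null}, and Theorem~\ref{thm:limit} hold with the same proofs, once $\beta_{12}$ is written to the right of the exponentials and absolute values are replaced by the norms above.
\end{remark}

\section{Discussion}

In a linear DGP, the g-formula on a coarse grid is an exact counterfactual mean, but of the reset plan in place of the intended one. The bound \eqref{eq:bound} separates the two reasons these plans differ. The first term accounts for the drift of treatment between measurements, and the second for the variation of the intended plan that the grid does not record.

The simplification comes from comparing plans. The closed form \eqref{eq:closed} compares two different systems of weights, the powers of $\gamma_{11}$ and the kernel $e^{\beta_{11}(s-T)}$. A proof that takes limits in it term by term must show that the first approximates the second, and must control the approximation across all $J$ terms. In \eqref{eq:bias} the two estimands have the same kernel and the same baseline term, so that step disappears.

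We have not addressed two of the questions raised by \citet{sun2023}:
\begin{enumerate}
\item For nonlinear DGPs, the means no longer satisfy a closed system of equations. Resetting the treatment still makes sense for a Markov process, but the comparison would have to be made between random trajectories. Without the Markov property, even the link between the g-formula and resets requires further assumptions.
\item Our grids may be irregular, but they are deterministic. Visit times that depend on the subject's trajectory are not covered.
\end{enumerate}

\section*{Appendix A: Proofs}

\subsection*{Theorem~\ref{thm:bias}}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By \eqref{eq:transition}, $\widetilde Y_{k+1}$ is the first coordinate of $e^{-\bbeta(t_{k+1}-t_k)}(\widetilde Y_k,w^*_k)^\intercal$ plus a centered Gaussian variable. Taking expectations and comparing with \eqref{eq:reset} at $t=t_{k+1}$, we see that $\E[\widetilde Y_k]$ and $y(t_k)$ obey the same recursion. Both start at $\E[Y_0]$, so $\theta^g_J=y(T)$.

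The function $e^{\beta_{11}t}y(t)$ is continuous, and by \eqref{eq:ode} its derivative between grid times is $-\beta_{12}e^{\beta_{11}t}u(t)$. Integrating over $[0,T]$ gives
\[
\theta^g_J=y(T)=e^{-\beta_{11}T}\E[Y_0]-\beta_{12}\int_0^Te^{\beta_{11}(s-T)}u(s)\dd s=\eta(u).
\]
Subtracting $\eta(w^*)$, as given by \eqref{eq:eta}, proves \eqref{eq:bias}.

On the equidistant grid the recursion reads $y(t_{k+1})=\gamma_{11}y(t_k)+\gamma_{12}w^*_k$. Thus $y(T)=\gamma_{11}^J\E[Y_0]+\gamma_{12}\sum_{k=0}^{J-1}w^*_k\gamma_{11}^{J-k-1}$, and subtracting $\eta(w^*)$ proves \eqref{eq:closed}.
\end{proof}

\subsection*{Theorem~\ref{thm:limit}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We have $\|(y(t),u(t))\|\le Me^{Lt}$ on $[0,T]$. Indeed, this holds at $t=0$, and \eqref{eq:reset} carries it from $t_k$ to $(t_k,t_{k+1}]$ because $|w^*_k|\le M$ and $\|e^{-\bbeta(t-t_k)}\|\le e^{L(t-t_k)}$.

Hence, by \eqref{eq:ode}, $|u'|\le LMe^{LT}$ between grid times. Since $u$ restarts from $w^*_k$ at $t_k$,
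\[
|u(s)-w^*(s)|\le LMe^{LT}|\Delta^J|+|w^*(t_k)-w^*(s)|,\qquad t_k<s\le t_{k+1}.
\]
Integrating gives $\int_0^T|u-w^*|\dd s\le TLMe^{LT}|\Delta^J|+D_J$, and \eqref{eq:bound} follows from \eqref{eq:bias}. Both terms tend to zero with the mesh.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Gill and Robins(2001)]{gill2001}
R.~D. Gill and J.~M. Robins.
Causal inference for complex longitudinal data: the continuous case.
\emph{The Annals of Statistics}, 29(6):1785--1811, 2001.

\bibitem[Hairer et~al.(1993)]{hairer1993}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\emph{Solving Ordinary Differential Equations I: Nonstiff Problems}.
Springer, second edition, 1993.

\bibitem[Robins(1986)]{robins1986}
J.~M. Robins.
A new approach to causal inference in mortality studies with a sustained exposure period: application to control of the healthy worker survivor effect.
\emph{Mathematical Modelling}, 7:1393--1512, 1986.

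\bibitem[Ryan and Hamaker(2022)]{ryan2022}
O.~Ryan and E.~L. Hamaker.
Time to intervene: a continuous-time approach to network analysis and centrality.
\emph{Psychometrika}, 87(1):214--252, 2022.

\bibitem[Sokol and Hansen(2014)]{sokol2014}
A.~Sokol and N.~R. Hansen.
Causal interpretation of stochastic differential equations.
\emph{Electronic Journal of Probability}, 19(100):1--24, 2014. arXiv:1304.0217.

\bibitem[Sun and Crawford(2023)]{sun2023}
J.~Sun and F.~W. Crawford.
The role of discretization scales in causal inference with continuous-time treatment.
arXiv:2306.08840, 2023.

\bibitem[Zhang et~al.(2011)]{zhang2011}
M.~Zhang, M.~M. Joffe, and D.~S. Small.
Causal inference for continuous-time processes when covariates are observed only at discrete times.
\emph{The Annals of Statistics}, 39(1):131--173, 2011.

\end{thebibliography}

\end{document}
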